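\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\NI}{\mathrel{|\!\!\sim}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\st}[2]{\langle #1,#2\rangle}
\title{Preferential Models and Classical Entailment:\\
a Short Proof of the Representation Theorem for {\bf P}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kraus, Lehmann and Magidor showed that, over a language with the classical
connectives and a compact semantics, the consequence relations closed under
the rules of their system {\bf P} are exactly those defined by preferential
models. A short, self-contained proof of this theorem is given here, under
the same assumptions and for languages of any cardinality. The states of the
original model are kept, but they are ordered by classical entailment and
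satisfaction alone. Transitivity is then immediate, and one lemma, with two
cases, yields both smoothness and the representation. The same argument
proves K.~Schlechta's representation theorem for choice functions on families
of sets closed under finite unions, without his construction of trees.
\end{abstract}

\section{Introduction}

\subsection{Preferential reasoning and its models}
A reasoner who is told $\alpha$ may be ready to conclude $\beta$, and yet
give up $\beta$ when told more. One may describe such a reasoner by the rules
that govern the conclusions. One may also, following Y.~Shoham~\cite{Shoham},
describe an order of preference among situations, and let the conclusions
drawn from $\alpha$ be whatever holds in the best situations in which
$\alpha$ is true.

S.~Kraus, D.~Lehmann and M.~Magidor~\cite{KLM}, building on the rules of
D.~Gabbay~\cite{Gabbay}, proved five theorems that match descriptions of the
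two kinds. The central one, their Theorem~3, matches the system {\bf P} with
smooth strict partial orders on states labeled by worlds. That theorem is the
subject of this paper. (Numbers quoted from~\cite{KLM} are those of the arXiv
version.)

\subsection{Earlier constructions}
The difficulty is to build an order that is both transitive and smooth.
The closest earlier work is the proof in~\cite{KLM} itself. Its states are
the pairs $\st{m}{\alpha}$ in which the world $m$ satisfies all plausible
consequences of $\alpha$. They are compared by means of an auxiliary
relation on formulas: $\beta\leq\alpha$ iff $\beta\vee\alpha\NI\beta$.
Most of the labor goes into derivations in {\bf P} which show that $\leq$ is
transitive and control the behavior of worlds along chains of three formulas.
A relation of the same kind is still used in the canonical model of
M.~Girlando, S.~Negri and N.~Olivetti~\cite{GNO} for preferential conditional
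logic.

The point of the present paper is that $\beta\leq\alpha$ may be replaced by
$\alpha\models\beta$, and that those derivations are then unnecessary.
Several ingredients are taken from~\cite{KLM}: the soundness argument, the
derivations of the rule {\bf And} and of a case of their rule {\bf S}, normal
worlds with their compactness lemma, the set of states, and the device of
passing from a formula to a disjunction in order to find a minimal state.
Everything that is used is proved below.

\subsection{Choice functions and conditional logic}
A second line of work starts from the function that selects the best worlds
of each set. The three properties of Lemma~\ref{le:three} are familiar there.
D.~Lehmann~\cite{Lehmann} calls them Contraction, Coherence and Local
Monotonicity, and traces the last two to H.~Chernoff and M.~Aizerman.
On a finite set, M.~Aizerman and A.~Malishevski~\cite{AM} represent such
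functions by families of linear orders, and V.~Danilov~\cite{Danilov} treats
infinite sets by well-ordered sequences. J.~Marti and R.~Pinosio~\cite{MP}
relate an infinitary variant of {\bf P} to well-founded convex geometries.
The full theorem, however, cannot be obtained from well-founded orders: some
preferential relations have no well-founded model~\cite[Lemma~1]{LM}.
K.~Schlechta's theorem (\cite{Schlechta}; see also
\cite[Proposition~5.1.1]{GS}) does have the required generality. Its proof
secures transitivity and smoothness by indexing the copies of a world with
recursively constructed trees.

The completeness proofs of J.~Burgess~\cite{Burgess} and
F.~Veltman~\cite{Veltman} for conditional logic precede~\cite{KLM} and also
work with copies of worlds. The framework of R.~Pino P\'erez and
C.~Uzc\'ategui~\cite{PU} simplifies representations by orders on the worlds
themselves; such orders do not suffice for {\bf P}
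\cite[Section~5.2]{KLM}. The account given here of
\cite{Burgess,MP,PU,Veltman} rests on abstracts, secondary sources and
recollection. Comparing sets by inclusion is natural in the finite and
convex-geometric settings, and no priority is claimed for that idea as such.
The contribution offered is the direct argument of Lemmas~\ref{le:step}
and~\ref{le:main}, which needs neither finiteness nor well-foundedness.

\subsection{Plan of this paper}
Section~\ref{sec:lan} fixes the language. Section~\ref{sec:pref} presents the
rules, then the models, and then proves that the two agree.
Section~\ref{sec:choice} applies the same proof to choice functions.
Section~\ref{sec:sum} records what has been saved.

\section{The language}\label{sec:lan}
The assumptions are those of~\cite{KLM}. We are given a set $L$ of formulas,
closed under the classical propositional connectives, a set $\U$ of worlds,
and a satisfaction relation $m\models\alpha$ that treats the connectives
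classically. Put
\[
[\alpha]=\{m\in\U\mid m\models\alpha\},
\]
and write $\alpha\models\beta$ for $[\alpha]\subseteq[\beta]$. We assume
{\bf compactness}: whenever each finite subset of a set of formulas is
satisfied by a world of $\U$, so is the whole set. Nothing is assumed about
the size of $L$ or of $\U$. A \emph{consequence relation} is a binary
relation $\NI$ on $L$.

\section{Preferential reasoning}\label{sec:pref}

\subsection{The system {\bf P}}

\begin{definition}
A consequence relation is \emph{preferential} iff it obeys the following
axiom and rules.
\begin{gather*}
\alpha\NI\alpha \tag{\bf Reflexivity}\\[3pt]
\frac{[\alpha]=[\beta]\ ,\quad \alpha\NI\gamma}{\beta\NI\gamma}
  \tag{\bf Left Logical Equivalence}\\[3pt]
\frac{\alpha\models\beta\ ,\quad \gamma\NI\alpha}{\gamma\NI\beta}
  \tag{\bf Right Weakening}\\[3pt]
\frac{\alpha\wedge\beta\NI\gamma\ ,\quad \alpha\NI\beta}{\alpha\NI\gamma}
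  \tag{\bf Cut}\\[3pt]
\frac{\alpha\NI\beta\ ,\quad \alpha\NI\gamma}{\alpha\wedge\beta\NI\gamma}
  \tag{\bf Cautious Monotonicity}\\[3pt]
\frac{\alpha\NI\gamma\ ,\quad \beta\NI\gamma}{\alpha\vee\beta\NI\gamma}
  \tag{\bf Or}
\end{gather*}
\end{definition}

One standard derived rule will be needed.

\begin{lemma}[{\bf And}]\label{le:and}
If $\NI$ is preferential, $\alpha\NI\beta$ and $\alpha\NI\gamma$, then
$\alpha\NI\beta\wedge\gamma$.
\end{lemma}
\begin{proof}
{\bf Cautious Monotonicity} gives $\alpha\wedge\beta\NI\gamma$.
{\bf Reflexivity} and {\bf Right Weakening} give
$(\alpha\wedge\beta)\wedge\gamma\NI\beta\wedge\gamma$. Two applications of
{\bf Cut} remove $\gamma$, and then $\beta$, from the left side.
\end{proof}

\subsection{Preferential models}
Let $\prec$ be a strict partial order on a set $S$, and let $A\subseteq S$.
An element $s\in A$ is \emph{minimal} in $A$ iff no $t\in A$ has $t\prec s$.
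The set $A$ is \emph{smooth} iff, for each $s\in A$ that is not minimal in
$A$, some $t\prec s$ is minimal in $A$.

\begin{definition}
A \emph{preferential model} $W=\langle S,l,\prec\rangle$ consists of a set
$S$ of states, a labeling $l:S\to\U$ and a strict partial order $\prec$ on
$S$, such that $\widehat{\alpha}=\{s\in S\mid l(s)\models\alpha\}$ is smooth
for every $\alpha\in L$. It \emph{defines} the relation $\NI_W$, where
$\alpha\NI_W\beta$ iff the label of every state minimal in
$\widehat{\alpha}$ satisfies $\beta$.
\end{definition}

Several states may carry the same label, and $S$ may be empty.

\subsection{Characterization of preferential relations}\label{subsec:char}
We dispose first of the easy direction.

\begin{lemma}[Soundness]\label{le:sound}
If $W$ is a preferential model, then $\NI_W$ is preferential.
\end{lemma}
\begin{proof}
{\bf Reflexivity}, {\bf Left Logical Equivalence} and {\bf Right Weakening}
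are immediate. A state minimal in
$\widehat{\alpha\vee\beta}=\widehat{\alpha}\cup\widehat{\beta}$ is minimal in
$\widehat{\alpha}$ or in $\widehat{\beta}$, which gives {\bf Or}.

For {\bf Cut} and {\bf Cautious Monotonicity}, assume $\alpha\NI_W\beta$. It
suffices to see that $\widehat{\alpha}$ and its subset
$\widehat{\alpha\wedge\beta}$ have the same minimal states. A state minimal
in $\widehat{\alpha}$ lies in the subset, and so is minimal there. A state of
the subset that is not minimal in $\widehat{\alpha}$ has below it, by
smoothness, a minimal state of $\widehat{\alpha}$. The latter lies in the
subset, so the former is not minimal in the subset.
\end{proof}

For the converse, fix a preferential relation $\NI$.

\begin{definition}
The set of \emph{normal} worlds for $\alpha$ is
\[
N(\alpha)=\{m\in\U\mid m\models\delta
   \text{ for every $\delta$ such that }\alpha\NI\delta\}.
\]
\end{definition}

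\begin{lemma}\label{le:normal}
$\alpha\NI\beta$ iff $N(\alpha)\subseteq[\beta]$.
\end{lemma}
\begin{proof}
From left to right this is the definition. If $N(\alpha)\subseteq[\beta]$,
no world satisfies $\{\delta\mid\alpha\NI\delta\}\cup\{\neg\beta\}$. By
compactness, $\alpha\wedge\delta_1\wedge\dots\wedge\delta_k\models\beta$ for
some $k\geq0$ and some $\delta_i$ with $\alpha\NI\delta_i$. Now
{\bf Reflexivity}, {\bf And} and {\bf Right Weakening} give $\alpha\NI\beta$.
\end{proof}

The next lemma translates {\bf Reflexivity}, {\bf Or} and
{\bf Cautious Monotonicity}, in this order. After it the rules are not used
again.

\begin{lemma}\label{le:three}
For all $\alpha,\gamma\in L$:
\begin{enumerate}
\item[\rm(a)] $N(\alpha)\subseteq[\alpha]$;
\item[\rm(b)] $N(\alpha\vee\gamma)\cap[\gamma]\subseteq N(\gamma)$;
\item[\rm(c)] if $N(\alpha\vee\gamma)\subseteq[\alpha]$, then
$N(\alpha)\subseteq N(\alpha\vee\gamma)$.
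\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $\alpha\NI\alpha$.

For (b), let $\gamma\NI\delta$. By {\bf Right Weakening} and
{\bf Reflexivity}, $\gamma\NI\gamma\to\delta$ and
$\alpha\wedge\neg\gamma\NI\gamma\to\delta$. By {\bf Or} and
{\bf Left Logical Equivalence}, $\alpha\vee\gamma\NI\gamma\to\delta$. So every
world of $N(\alpha\vee\gamma)\cap[\gamma]$ satisfies $\delta$.

For (c), Lemma~\ref{le:normal} gives $\alpha\vee\gamma\NI\alpha$. By
{\bf Cautious Monotonicity} and {\bf Left Logical Equivalence},
$\alpha\vee\gamma\NI\delta$ then implies $\alpha\NI\delta$. So a world normal
for $\alpha$ is normal for $\alpha\vee\gamma$.
\end{proof}

Define $W=\langle S,l,\prec\rangle$ by
\begin{enumerate}
\item $S=\{\st{m}{\alpha}\mid \alpha\in L,\ m\in N(\alpha)\}$,
\item $l(\st{m}{\alpha})=m$,
\item $\st{n}{\beta}\prec\st{m}{\alpha}$ iff $\alpha\models\beta$ and
$n\not\models\alpha$.
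\end{enumerate}
Thus one improves on a state by weakening its assumption and finding a normal
world that the old assumption had excluded.

The relation $\prec$ is irreflexive by (a). It is transitive: if
$\st{k}{\gamma}\prec\st{n}{\beta}\prec\st{m}{\alpha}$, then
$\alpha\models\beta\models\gamma$, and $k$ fails $\alpha$ since it fails
$\beta$. All that remains comes from one observation.

\begin{lemma}\label{le:step}
For every state $\st{m}{\alpha}\in\widehat{\gamma}$ there is a state
$\st{n}{\alpha\vee\gamma}$, minimal in $\widehat{\gamma}$, such that $n=m$ or
$n\not\models\alpha$.
\end{lemma}
\begin{proof}
If some $n\in N(\alpha\vee\gamma)$ fails $\alpha$, take it; by (a) it
satisfies $\gamma$. Otherwise $m\in N(\alpha\vee\gamma)$ by (c), and we take
$n=m$. In both cases $\st{n}{\alpha\vee\gamma}$ is a state in
$\widehat{\gamma}$. It is minimal there, because the label of any state below
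it fails $\alpha\vee\gamma$.
\end{proof}

\begin{lemma}\label{le:main}
For every $\gamma\in L$, the set $\widehat{\gamma}$ is smooth, and the labels
of its minimal states are exactly the worlds of $N(\gamma)$.
\end{lemma}
\begin{proof}
Suppose $\st{k}{\beta}\in\widehat{\gamma}$ is not minimal, say
$\st{m}{\alpha}\prec\st{k}{\beta}$ with $\st{m}{\alpha}\in\widehat{\gamma}$.
Then $\beta\models\alpha$ and $m\not\models\beta$. Apply Lemma~\ref{le:step}
to $\st{m}{\alpha}$. Whether $n=m$ or $n\not\models\alpha$, we have
$n\not\models\beta$. Since also $\beta\models\alpha\vee\gamma$, the minimal
state $\st{n}{\alpha\vee\gamma}$ is below $\st{k}{\beta}$. This proves
smoothness.

Suppose $\st{m}{\alpha}$ is minimal in $\widehat{\gamma}$, and apply
Lemma~\ref{le:step} to it. If $n\not\models\alpha$, then
$\st{n}{\alpha\vee\gamma}\prec\st{m}{\alpha}$, against minimality. So $n=m$,
and $m\in N(\alpha\vee\gamma)\cap[\gamma]\subseteq N(\gamma)$ by (b).

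Conversely, if $m\in N(\gamma)$, then $\st{m}{\gamma}$ is in
$\widehat{\gamma}$ by (a). It is minimal there, because the label of any
state below it fails $\gamma$.
\end{proof}

\begin{theorem}[Representation theorem for preferential relations,
\cite{KLM}]\label{th:main}
Let $L$ be closed under the classical connectives and let $\U$ be compact, as
in Section~\ref{sec:lan}. The preferential consequence relations on $L$ are
exactly the relations defined by preferential models.
\end{theorem}
\begin{proof}
One inclusion is Lemma~\ref{le:sound}. For the other, let $\NI$ be
preferential and build $W$ as above. Its relation $\prec$ is a strict partial
order. By Lemma~\ref{le:main}, $W$ is a preferential model, and
$\gamma\NI_W\delta$ iff $N(\gamma)\subseteq[\delta]$. By
Lemma~\ref{le:normal}, this holds iff $\gamma\NI\delta$.
\end{proof}

\subsection{An example}
Let $L$ have one variable $f$ (\emph{it flies}), true in the world $u$ and
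false in the world $v$. Let $\NI$ be defined by the two-state model in which
$u$ is preferred to $v$. Up to equivalence of formulas, $W$ has three states,
$\st{u}{f}$, $\st{v}{\neg f}$ and $\st{u}{{\bf true}}$, and a single
comparison, $\st{u}{{\bf true}}\prec\st{v}{\neg f}$. The model of~\cite{KLM}
also puts $\st{u}{f}$ below $\st{v}{\neg f}$, since $f\vee\neg f\NI f$.

In general the order used here is contained in the original one, because
$\alpha\models\beta$ implies $\beta\vee\alpha\NI\beta$. The additional
comparisons have no effect on the consequence relation, but it is for their
sake that transitivity had to be derived from the rules.

\section{Choice functions}\label{sec:choice}
From the definition of $W$ to the end of Lemma~\ref{le:main}, we used only
disjunction and the properties (a), (b) and (c). The same lines therefore
prove Schlechta's theorem.

\begin{theorem}[Representation theorem for choice functions,
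\cite{Schlechta}]\label{th:choice}
Let $\Y$ be a family of subsets of a set $Z$ that contains the union of any
two of its members, and let $\mu:\Y\to2^Z$. The following are equivalent.
\begin{enumerate}
\item For all $X,Y\in\Y$:
\begin{enumerate}
\item[\rm(i)] $\mu(X)\subseteq X$;
\item[\rm(ii)] if $X\subseteq Y$, then $\mu(Y)\cap X\subseteq\mu(X)$;
\item[\rm(iii)] if $\mu(Y)\subseteq X\subseteq Y$, then
$\mu(X)\subseteq\mu(Y)$.
\end{enumerate}
\item There are a set $S$, a strict partial order on $S$ and a map $l:S\to Z$
such that, for every $X\in\Y$, the set $l^{-1}(X)$ is smooth and $\mu(X)$ is
the image under $l$ of its set of minimal elements.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume 2. Then (i) is clear, and (ii) holds because an element minimal in a
set is minimal in any subset that contains it. For (iii), let $s$ be minimal
in $l^{-1}(X)$. Were it not minimal in $l^{-1}(Y)$, smoothness would give
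$t\prec s$ with $l(t)\in\mu(Y)\subseteq X$, which is impossible.

Assume 1. In Section~\ref{subsec:char}, take the worlds to be the points of
$Z$ and the formulas to be the members of $\Y$. Read satisfaction as
membership, entailment as inclusion, $\vee$ as $\cup$ and $N$ as $\mu$. Then
(a) is (i), (b) is (ii) for the sets $\gamma\subseteq\alpha\cup\gamma$, and
(c) is (iii) for the sets $\alpha\subseteq\alpha\cup\gamma$. The construction
of $W$ and the proofs of Lemmas~\ref{le:step} and~\ref{le:main} apply word
for word, and give 2.
\end{proof}

\section{Summary and conclusion}\label{sec:sum}
The proof of Theorem~\ref{th:main} shares its routine part with that
of~\cite{KLM}: soundness, {\bf And}, the compactness lemma and the short
derivation behind (b). Beyond that part, the original proof uses the rule
{\bf Equivalence} and rule~(9) of that paper, the four derived rules of its
Lemma~22, the relation $\leq$, and the eight Lemmas~25 to~32. Their place is
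taken here by one application of {\bf Cautious Monotonicity}, in (c), a
two-line check that $\prec$ is an order, and Lemmas~\ref{le:step}
and~\ref{le:main}.

In comparison with the general proofs through choice functions, there are no
trees, sequences or closure operators. The states and their order are given
by explicit definitions, with no recursion and no appeal to the axiom of
choice. Although the order may have infinite descending chains, a minimal
state of $\widehat{\gamma}$ is always found in one step, by adding $\gamma$
as a disjunct.

\end{document}
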